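# Does Newton's method for set-valued maps converge uniformly when Aubin continuity is weakened to a Hölder condition?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method for $y\in f(x)+F(x)$, where $y$ is a small parameter, $\nabla f$ is Hölder continuous with exponent $d$, and $F$ has closed graph. Uniform convergence in $y$ is known when $(f+F)^{-1}$ is Aubin continuous. We assume only the Hölder version of this property, with an exponent $\alpha$ such that $\alpha(1+d)>1$. We prove that Newton sequences exist and converge with order $\alpha(1+d)$, uniformly in $y$, in two settings. In the first, the space is reflexive, $f$ is monotone and $F$ is maximal monotone. In the second, the space is $\mathbb R^n$ and the graph of $F$ is an $n$-dimensional topological manifold definable in an o-minimal structure, with no further condition on $f$. This includes variational inequalities over closed convex semialgebraic sets. For arbitrary $F$ in Banach spaces and $\alpha<1$, the same convergence holds if each step may leave a residual of order $d/(1-\alpha)$ in the step length; exact steps may then fail to exist. The threshold, the order and the residual exponent are all optimal.

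*Key words and phrases.* Set-valued maps, generalized equations, Newton's method, Hölder metric regularity, uniform convergence, topological degree.

*2020 Mathematics Subject Classification.* Primary 49J53. Secondary 47H04, 65J15.

## 1. Introduction

Pietrus [P] studied a Newton-type method for the problem

$$\text{Find}\quad x\in X\quad\text{such that}\quad y\in f(x)+F(x).\tag{1}$$

Here $X$ and $Y$ are real Banach spaces, $f:X\to Y$ is Fréchet differentiable, $F:X\to2^Y$ has closed graph, and $y$ is a small parameter. Starting from $x_0$, the method chooses $x_{k+1}$ so that

$$y\in f(x_k)+\nabla f(x_k)(x_{k+1}-x_k)+F(x_{k+1}).\tag{2}$$

Three kinds of maps $F$ are worth keeping in mind.

- A continuous function $F$ makes (1) an equation in which only the part $f$ is linearized.
- A normal cone map makes (1) a variational inequality.
- A subdifferential, with $f$ a gradient, makes (2) the proximal Newton method.

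Let $x^*$ solve (1) for $y=0$. Suppose that on an open ball $\Omega$ centered at $x^*$, for some $K>0$ and $d\in(0,1]$,

$$\|\nabla f(u)-\nabla f(v)\|\le K\|u-v\|^d\qquad\forall u,v\in\Omega.\tag{3}$$

The theorem of [P] assumes that $(f+F)^{-1}$ is Aubin continuous at $(0,x^*)$. It gives, for all small $y$ and all $x_0$ near $x^*$, a Newton sequence converging with order $1+d$, with constants independent of $y$. The case $d=1$ is due to Dontchev [D]. He also proved that uniform convergence, together with a Lipschitz estimate of the limit in terms of $y$, implies Aubin continuity. Later existence results have mostly kept this hypothesis, often under the name of metric regularity [DR1, DR2, KK], or have postulated that (2) is solvable [B].

The purpose of this paper is to replace Aubin continuity by its Hölder version. The difficulty is the existence of $x_{k+1}$. The map in (2) differs from $f+F$ by a function with a small Lipschitz constant. Aubin continuity survives such a perturbation, but its Hölder version does not.

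The closest earlier results are the following. Cibulka, Dontchev and Kruger [CDK] obtain the order $q(1+d)$ under strong subregularity of order $q$. There $y=0$, and the Newton sequence is assumed to exist and to stay near an isolated solution. Under Hölder error bounds, superlinear convergence is proved in [MYZZ] and [LW] for regularized steps, a maximal monotone $F$ and a fixed right-hand side. Cuong [C] gives a Lyusternik–Graves theorem for Hölder metric regularity. His application to Newton's method is a quadratic convergence theorem, and such a rate is impossible under our hypotheses when $\alpha<1$. We know of no earlier theorem giving existence and uniform convergence for the unmodified iteration (2) under the Hölder property below.

We write $B_r(x)$ for the closed ball of center $x$ and radius $r$, and we put
$$G=f+F,\qquad S(y)=\{x\in\Omega:\ y\in G(x)\}.$$
Let $\alpha\in(0,1]$. We say that $(f+F)^{-1}$ is *Aubin continuous of order $\alpha$* at $(0,x^*)$, with constants $a,c>0$, if $B_a(x^*)\subset\Omega$ and

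$$\forall y',y''\in B_a(0),\ \ \forall x'\in S(y')\cap B_a(x^*),\ \ \exists x''\in S(y''):\quad\|x'-x''\|\le c\|y'-y''\|^\alpha.\tag{4}$$

For $\alpha=1$ this is Aubin continuity. For $\alpha<1$ it is a weaker property, equivalent to Hölder metric regularity of $G$; see [FQ].

The word *definable* means definable in an o-minimal expansion of the real field [vdD]. Semialgebraic sets are the basic example.

Several ideas in the proofs are borrowed. Lemma 1 adapts the Lyusternik–Graves iteration [DR1], and Lemma 2 uses Kenderov's single-valuedness argument [K]. Lemma 3 has predecessors for open polynomial maps [GR] and for metrically regular Lipschitz maps [Fu]. Degree theory is a classical tool for perturbed variational inequalities [FP].

## 2. Uniform convergence under Aubin continuity of order α

We distinguish three situations.

**(A)** $\alpha=1$.

**(B)** $X$ is reflexive, $Y=X^*$, $F$ is maximal monotone, and $f$ is monotone on $\Omega$.

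**(C)** $X=Y=\mathbb R^n$, and near $(x^*,-f(x^*))$ the graph of $F$ is a topological manifold of dimension $n$ without boundary. Moreover, either $F$ is definable, or $x$ is isolated in $S(y)$ for every $(x,y)\in\operatorname{Graph}G$ near $(x^*,0)$.

The manifold condition holds for every continuous single-valued $F$ and, by Minty's parametrization, for every maximal monotone $F$. Thus (C) holds for every variational inequality over a closed convex semialgebraic set. In (C), $f$ need not be monotone or definable, and (1) may have several solutions near $x^*$.

When $\alpha<1$ we also consider the relaxed iteration

$$y\in f(x_k)+\nabla f(x_k)(x_{k+1}-x_k)+F(x_{k+1})+B_{\tau_k}(0),\qquad\tau_k=\big(8cK\|x_{k+1}-x_k\|^d\big)^{\frac1{1-\alpha}}.\tag{5}$$

**Theorem.** *Let $x^*$ solve (1) for $y=0$, let $f$ satisfy (3), and let $F$ have closed graph. Suppose that $(f+F)^{-1}$ is Aubin continuous of order $\alpha$ at $(0,x^*)$ and that*
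$$p:=\alpha(1+d)>1.$$
*If one of (A), (B), (C) holds, there are positive constants $\sigma,b,\gamma$ such that the following is true for all $y\in B_b(0)$ and $x_0\in B_\sigma(x^*)$.*

*(i) Problem (1) has a solution in $B_\sigma(x^*)$. For every such solution $x$, there is a sequence starting from $x_0$ which satisfies (2), converges to $x$, and obeys*

$$\|x_{k+1}-x\|\le\gamma\|x_k-x\|^{p},\qquad k=0,1,\dots\tag{6}$$

*(ii) Let $\mathcal N_y(x_k)$ be the set of all $x_{k+1}$ satisfying (2). At every step one can choose $x_{k+1}\in\mathcal N_y(x_k)$ with*
$$\|x_{k+1}-x_k\|\le2\operatorname{dist}\big(x_k,\mathcal N_y(x_k)\big).$$
*Every sequence obtained in this way converges to a solution $x$ of (1) and obeys (6).*

*If $\alpha<1$, then (i) and (ii) hold without any of (A), (B), (C), provided (2) is replaced by (5).*

Case (A) contains the theorem of [P], and we claim no novelty for it. The new statements are those with $\alpha<1$. The inequality $p>1$ is then equivalent to $d/(1-\alpha)>1+d$. Hence the residual allowed in (5) is of higher order than the usual bound on the linearization error.

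Here are two problems covered by the theorem for which Aubin continuity can fail.

- Let $X=W_0^{1,q}$ on a bounded domain, with $2<q<2+d$. Let $F$ be the sum of the $q$-Laplacian $-\Delta_q$ and the normal cone to a nonempty closed convex set. Let $f:X\to X^*$ be continuous and monotone, and satisfy (3). Uniform monotonicity of $-\Delta_q$ gives (4) with $\alpha=1/(q-1)$, and (B) applies.
- Let $X=Y=\mathbb C=\mathbb R^2$ and $F(z)=z^2|z|^{-1/2}$, with $F(0)=0$. Let $\nabla f$ be Lipschitz, with $f(0)=0$ and $\nabla f(0)=0$. Near $0$, the map $G$ is a two-sheeted branched covering, $|G(z)|\sim|z|^{3/2}$ and $\|\nabla G(z)^{-1}\|\le|z|^{-1/2}$. Lifting segments gives (4) with $\alpha=2/3$, and (C) applies with $p=4/3$.

None of the exponents in the theorem can be improved.

**Proposition.** *Let $d,\alpha\in(0,1]$. There are examples with $x^*=0$ in which $F$ has closed graph, (3) and (4) hold, and the following happens.*

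*(a) If $p\le1$: (B) and (C) hold, but for $x_0=x^*$ and every $y\ne0$, (2) has no solution $x_1$.*

*(b) If $p>1$: (B) and (C) hold with $X=\mathbb R$. For $y=0$ and every small $x_0>0$, the Newton sequence is unique and $x_{k+1}/x_k^p\to d^\alpha$.*

*(c) If $p>1$ and $\alpha<1$: there is $\kappa>0$ such that, for every small $t>0$, some $y$ and $x_0$ of norm at most $2t$ satisfy $S(y)=\{x\}$, $\|x_0-x\|=t$ and*
$$\operatorname{dist}\big(y,\ f(x_0)+\nabla f(x_0)(v-x_0)+F(v)\big)\ge\kappa\,t^{\frac d{1-\alpha}}\qquad\forall v\in X.$$
*One can take $X=Y=\mathbb R^3$ with $F$ definable. One can also take a Hilbert space with $(f+F)^{-1}$ single-valued.*

By (c), the theorem is false for (2) and general $F$ as soon as $\alpha<1$. The same examples show that neither the manifold condition nor finite dimension can be dropped from (C). We do not know whether the last sentence of (C) can be dropped.

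## 3. Proof of the theorem

For $u,v\in\Omega$ put
$$L_u(v)=f(u)+\nabla f(u)(v-u)+F(v),\qquad R_u(v)=f(v)-f(u)-\nabla f(u)(v-u).$$
The first formula makes sense for all $v\in X$. On $\Omega$ we have $L_u=G-R_u$, and integrating (3) gives $\|R_u(v)\|\le K\|v-u\|^{1+d}/(1+d)$.

We first construct a single step. In Lemmas 1, 2 and 4, $\varepsilon\in(0,a/3]$ is a small constant, and

$$y\in B_\varepsilon(0),\qquad x\in S(y)\cap B_\varepsilon(x^*),\qquad 0<e:=\|u-x\|\le\varepsilon.\tag{7}$$

Set $\eta=K(2e)^{1+d}$ and $\lambda=K(2e)^d$. Then

$$\|R_u\|<\eta\ \text{ on }B_e(x),\qquad R_u\text{ is }\lambda\text{-Lipschitz on }B_e(x).\tag{8}$$

We take $\varepsilon$ so small that $\varepsilon+2\eta\le a$ and $2c\lambda\le1$. Note that $\eta^\alpha=K^\alpha(2e)^p$ with $p>1$. Hence, for any given constant $C$, a further reduction of $\varepsilon$ ensures $C\eta^\alpha\le e/2$ for all data (7).

**Lemma 1.** *If $\varepsilon$ is small, then for all data (7) there is $v$ with $\|v-x\|\le c\eta^\alpha/(1-2^{-\alpha})$ such that*

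- *$y\in L_u(v)$, if $\alpha=1$;*
- *$y\in L_u(v)+B_\tau(0)$ with $\tau=(8cK\|v-u\|^d)^{1/(1-\alpha)}$, if $\alpha<1$.*

*Proof.* Arrange that $c\eta^\alpha/(1-2^{-\alpha})\le e/2$. Put $\tau'=(2c\lambda)^{1/(1-\alpha)}$ if $\alpha<1$, and $\tau'=0$ if $\alpha=1$. In both cases

$$\delta>\tau'\ \Longrightarrow\ c\lambda\delta^\alpha\le\delta/2.\tag{9}$$

Start from $(v_0,z_0)=(x,y)$. Given $v_i\in S(z_i)\cap B_e(x)$, set
$$z_{i+1}=y+R_u(v_i),\qquad\delta_i=\|z_{i+1}-z_i\|.$$
Then $y+z_i-z_{i+1}=z_i-R_u(v_i)\in L_u(v_i)$, so $y\in L_u(v_i)+B_{\delta_i}(0)$. If $\delta_i\le\tau'$, stop and take $v=v_i$. Otherwise, since $z_i,z_{i+1}\in B_a(0)$, (4) gives $v_{i+1}\in S(z_{i+1})$ with $\|v_{i+1}-v_i\|\le c\delta_i^\alpha$.

We have $\delta_0\le\eta$. Suppose that $\delta_j\le2^{-j}\eta$ for $j\le i$. Then
$$\|v_{i+1}-x\|\le c\eta^\alpha\sum_{j\le i}2^{-\alpha j}\le\frac{c\eta^\alpha}{1-2^{-\alpha}}\le\frac e2.$$
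By (8) and (9), $\delta_{i+1}\le c\lambda\delta_i^\alpha\le\delta_i/2$. So these bounds hold for as long as the construction runs.

If $\alpha<1$, then $\tau'>0$ and the construction stops. Since $\|v-u\|\ge e/2$, we have $2c\lambda\le8cK\|v-u\|^d$, so $\tau'\le\tau$.

If $\alpha=1$ and the construction stops, then $y\in L_u(v)$. If it does not stop, $v_i$ converges to some $v$ and $z_i\to y+R_u(v)$. The graph of $F$ is closed, so $y+R_u(v)\in G(v)$, that is, $y\in L_u(v)$. ∎

**Lemma 2.** *Assume (B). If $\varepsilon$ is small, then for all data (7) there is $v$ with $y\in L_u(v)$ and $\|v-x\|\le c(2\eta)^\alpha$.*

*Proof.* We first show that $S(y)=\{x\}$. Let $x'\in S(y)$ and $\varphi\in X^*$. By (4) there are points $x_t\in S(y+t\varphi)$ with $x_t\to x$ as $t\downarrow0$. Monotonicity of $G$ on $\Omega$ gives $\langle\varphi,x_t-x'\rangle\ge0$, hence $\langle\varphi,x-x'\rangle\ge0$. Since $\varphi$ is arbitrary, $x'=x$.

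We use two facts valid in reflexive spaces [Ro]. The sum of two maximal monotone maps is maximal monotone if the domain of one meets the interior of the domain of the other. A maximal monotone map with bounded domain is onto.

The operator $\nabla f(u)$ is monotone, so $L_u$ is maximal monotone, and its domain contains $x$. Adding the normal cone map of $B_e(x)$ therefore gives a surjective map. So there are $v\in B_e(x)$ and a normal vector $\nu$ to $B_e(x)$ at $v$ such that $y-\nu\in L_u(v)$.

We also have $y-R_u(x)\in L_u(x)$. Normality of $\nu$, monotonicity of $L_u$ and (8) give
$$e\|\nu\|\le\langle\nu,v-x\rangle\le\langle R_u(x),v-x\rangle\le\eta e.$$
Thus $z=y-\nu+R_u(v)$ belongs to $G(v)$ and satisfies $\|z-y\|\le2\eta$. From (4) and $S(y)=\{x\}$ we get $\|v-x\|\le c(2\eta)^\alpha$. For small $\varepsilon$ this is less than $e$. Then $v$ is interior to $B_e(x)$, and $\nu=0$. ∎

The next lemma shows that the first alternative in (C) implies the second. The map $G$ need not be definable; the condition $p>1$ is what allows us to compare it with a definable map.

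**Lemma 3.** *Assume (C) with $F$ definable. Then $\bar x$ is isolated in $S(\bar y)$ for every $(\bar x,\bar y)\in\operatorname{Graph}G$ near $(x^*,0)$.*

*Proof.* Let $M$ be the intersection of $\operatorname{Graph}F$ with an open box around $(x^*,-f(x^*))$, so small that $M$ is an $n$-manifold. Then $M$ is definable. Its dimension is at most $n$, because a cell of higher dimension cannot be embedded in an $n$-manifold.

Take $(\bar x,\bar y)\in\operatorname{Graph}G$ with $\|\bar x-x^*\|<a$, $\|\bar y\|<a$ and $(\bar x,\bar y-f(\bar x))\in M$. Choose a rational number $\beta$ with $1/\alpha<\beta<1+d$, and define
$$W=\Big\{(r,\xi,\zeta):\ r>0,\ \ \big(\bar x+r\xi,\ \ \bar y-f(\bar x)-r\nabla f(\bar x)\xi+r^\beta\zeta\big)\in M\Big\}.$$
This set is in definable bijection with $(0,\infty)\times M$, so $\dim W\le n+1$. The frontier of a nonempty definable set has smaller dimension than the set [vdD, Ch. 4, Theorem 1.8]. Therefore

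$$\dim(\overline W\setminus W)\le n.\tag{10}$$

Suppose that $x_i\in S(\bar y)\setminus\{\bar x\}$ and $x_i\to\bar x$. We may assume that $(x_i-\bar x)/\|x_i-\bar x\|$ converges to a unit vector $\xi$. Fix $t>0$ and $\zeta\in\mathbb R^n$, and put $r_i=\|x_i-\bar x\|/t$. For large $i$, (4) gives $v_i\in S(\bar y+r_i^\beta\zeta)$ with
$$\|v_i-x_i\|\le c\,r_i^{\alpha\beta}\|\zeta\|^\alpha=o(r_i).$$
Set $\xi_i=(v_i-\bar x)/r_i$ and $\zeta_i=\zeta-r_i^{-\beta}R_{\bar x}(v_i)$. Then $\xi_i\to t\xi$. Also $\zeta_i\to\zeta$, since $R_{\bar x}(v_i)=O(r_i^{1+d})$ and $\beta<1+d$.

For large $i$ the point $(v_i,\ \bar y+r_i^\beta\zeta-f(v_i))$ lies in $M$, which means that $(r_i,\xi_i,\zeta_i)\in W$. Hence $\overline W\setminus W$ contains
$$\{0\}\times\{t\xi:t>0\}\times\mathbb R^n.$$
This set has dimension $n+1$, contradicting (10). ∎

We shall use the Černavskiĭ–Väisälä theorem ([V]; see also [Ri, Ch. I, §4]) in the following form. *Let $V$ be a domain in $\mathbb R^n$, and let $\pi:V\to\mathbb R^n$ be continuous and open, with discrete fibers. Then, for one of the two orientations of $V$, $\deg(\pi,U,z)\ge1$ whenever $U$ is a domain with compact closure in $V$ and $z\in\pi(U)\setminus\pi(\partial U)$.* For $n=1$ this holds because $\pi$ is strictly monotone.

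**Lemma 4.** *Assume (C). There is an integer $N$ such that, if $\varepsilon$ is small, then for all data (7) there is $v$ with $y\in L_u(v)$ and $\|v-x\|\le2Nc\eta^\alpha$.*

*Proof.* Let $\Gamma$ be the graph of $G$ over $\Omega$. The homeomorphism $(v,z)\mapsto(v,z-f(v))$ shows that $\Gamma$ is an $n$-manifold near $(x^*,0)$. Let $V$ be a small open neighborhood of $(x^*,0)$ in $\Gamma$, homeomorphic to $\mathbb R^n$, and put $\pi(v,z)=z$. On $V$, the map $\pi$ is open by (4), and its fibers are discrete by (C) and Lemma 3. We orient $V$ as in the theorem just quoted.

*Step 1: the number of solutions is bounded.* Choose an open coordinate ball $D$ around $(x^*,0)$, with compact closure in $V$, such that $\pi$ has no other zero in $\overline D$. Put
$$m=\operatorname{dist}(0,\pi(\partial D))>0,\qquad N=\deg(\pi,D,0).$$
If $\|y\|<m$, then $\deg(\pi,D,y)=N$. The fiber $\pi^{-1}(y)\cap\overline D$ is compact and discrete, hence finite. Each of its points contributes at least $1$ to the degree, so it has at most $N$ points.

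Choose $a_1\in(0,m)$ with $\Gamma\cap(B_{a_1}(x^*)\times B_{a_1}(0))\subset D$. Reduce $\varepsilon$ so that
$$3\varepsilon\le a_1,\qquad\varepsilon+\eta\le a_1,\qquad2Nc\eta^\alpha\le e/2.$$
Then $S(y)\cap B_{3\varepsilon}(x^*)$ has at most $N$ points.

*Step 2: a small domain with nonzero degree.* Let $U$ be the connected component of $\{(v,z)\in D:\|z-y\|<\eta\}$ that contains $(x,y)$. Since $\|y\|+\eta<m$, the closure of $U$ does not meet $\partial D$. Hence $\|z-y\|=\eta$ on $\partial U$, and $\deg(\pi,U,y)\ge1$.

The set $I=\{\|v-x\|:(v,z)\in U\}$ is an interval containing $0$. Let $(v,z)\in U$ with $\|v-x\|\le e$. By (4), $v$ is within $c\eta^\alpha$ of a point of $S(y)$, and that point lies in $B_{3\varepsilon}(x^*)$. By Step 1, $I\cap[0,e]$ is therefore covered by $N$ intervals of length $2c\eta^\alpha$. Their total length is less than $e$, so $I\subset[0,2Nc\eta^\alpha]$.

*Step 3: the Newton step.* By Step 2 and (8), $\|R_u(v)\|<\eta$ for all $(v,z)\in\overline U$. So the homotopy
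$$(v,z)\mapsto z-tR_u(v),\qquad t\in[0,1],$$
omits the value $y$ on $\partial U$. By homotopy invariance of the degree, some $(v,z)\in U$ satisfies $z-R_u(v)=y$. Then $y\in L_u(v)$ and $\|v-x\|\le2Nc\eta^\alpha$. ∎

*Proof of the theorem.* Let $\mathcal N_y(u)$ be the set of steps from $u$. It is defined by (2) under (A), (B) or (C), and by (5) for the last assertion of the theorem. Lemmas 1, 2 and 4 provide constants $\varepsilon$ and $\gamma_0$ such that, for all data (7),

$$\exists v\in\mathcal N_y(u):\qquad\|v-x\|\le\gamma_0\|u-x\|^p\le\tfrac12\|u-x\|.\tag{11}$$

This is also true for $u=x$, with $v=x$.

Put $\gamma_1=3^pc(K+1)^\alpha$. Choose $\sigma>0$ such that
$$26\sigma\le\varepsilon,\qquad\gamma_1(2\sigma)^{p-1}\le\tfrac12,\qquad\varepsilon+(K+1)(6\sigma)^{1+d}\le a.$$
When (5) is used, we also require $(8cKs^d)^{1/(1-\alpha)}\le s^{1+d}$ for $0\le s\le6\sigma$. This is possible because $d/(1-\alpha)>1+d$. Finally, set
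$$b=\min\{\varepsilon,(\sigma/c)^{1/\alpha}\},\qquad\gamma=\max\{\gamma_0,6\gamma_1\}.$$
Let $y\in B_b(0)$ and $x_0\in B_\sigma(x^*)$.

(i) Applying (4) with $x'=x^*$ gives a solution in $B_\sigma(x^*)$. If $x$ is any such solution, then $\|x_0-x\|\le\varepsilon$. Repeated use of (11) produces the required sequence.

(ii) Write $h_k=\operatorname{dist}(x_k,S(y))$, so that $h_0\le2\sigma$. We prove by induction that each step can be taken and that

$$\|x_{k+1}-x_k\|\le3h_k,\qquad h_{k+1}\le\gamma_1h_k^p\le h_k/2.\tag{12}$$

Assume (12) for the indices below $k$. Then $\|x_k-x^*\|\le\sigma+6h_0\le\varepsilon/2$ and $h_k\le2\sigma<\varepsilon/2$. We may therefore apply (11) with $u=x_k$ and any solution within $\varepsilon/2$ of $x_k$. This gives
$$\operatorname{dist}(x_k,\mathcal N_y(x_k))\le\tfrac32h_k.$$
If this distance is positive, an admissible $x_{k+1}$ exists. If it is zero, closedness of the graph of $F$ gives $x_k\in\mathcal N_y(x_k)$, and $x_{k+1}=x_k$ is admissible.

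Every admissible choice satisfies $s:=\|x_{k+1}-x_k\|\le3h_k\le6\sigma$, so $x_{k+1}\in B_a(x^*)$. Since $G=L_{x_k}+R_{x_k}$, some $z\in G(x_{k+1})$ satisfies $\|z-y\|\le(K+1)s^{1+d}$. In particular $z\in B_a(0)$, and (4) gives
$$h_{k+1}\le c(K+1)^\alpha s^p\le\gamma_1h_k^p\le h_k/2.$$
This proves (12).

By (12), $(x_k)$ converges to a point $x\in\Omega$, and $\|x_k-x\|\le6h_k$. Since $h_k\to0$ and $S(y)$ is closed in $\Omega$, we have $x\in S(y)$. Finally,
$$\|x_{k+1}-x\|\le6h_{k+1}\le6\gamma_1h_k^p\le\gamma\|x_k-x\|^p.\qquad∎$$

## 4. Proof of the proposition

**(a)** Take $X=Y=\mathbb R$, $f(x)=|x|^dx$ and $F=\{0\}$. The inverse of $f$ is Hölder continuous of order $1/(1+d)\ge\alpha$, so (4) holds. For $x_0=0$, relation (2) reads $y=0$.

**(b)** Take the same $f$, and $F(x)=|x|^{1/\alpha}\operatorname{sign}x$. Both functions are increasing, so
$$|G(x)-G(x')|\ge|F(x)-F(x')|\ge2^{1-1/\alpha}|x-x'|^{1/\alpha},$$
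and (4) holds. For $y=0$ and $x_k>0$, relation (2) has a unique solution. It is positive and satisfies
$$x_{k+1}^{1/\alpha}+(1+d)x_k^dx_{k+1}=d\,x_k^{1+d}.$$
Thus $x_{k+1}\le d^\alpha x_k^p$, and $x_k\to0$ if $x_0$ is small. The second term on the left is then $o(x_k^{1+d})$, which gives $x_{k+1}/x_k^p\to d^\alpha$.

**(c)** Let $E$ be either $\mathbb C=\mathbb R^2$ or an infinite-dimensional real Hilbert space.

*Step 1: a map without approximate fixed points.* We construct a map $T$ from $E$ to the nonempty compact subsets of $B_1(0)$. It is Lipschitz for the Hausdorff distance, and it satisfies
$$T(w)=\{0\}\ \text{ for }\|w\|\ge2,\qquad\kappa_0:=\inf_{w\in E}\operatorname{dist}(w,T(w))>0.$$
Put $\chi(s)=\min\{1,(2-s)_+\}$.

For $E=\mathbb C$ we adapt the classical example of a circle with a moving gap [AC]. Let $T(w)$ be the unit circle for $|w|\le1/2$, and put
$$T(w)=\Big\{-\chi(|w|)\,\exp\big(i\pi\theta(2-2|w|)_+\big)\frac w{|w|}:\ \theta\in[-1,1]\Big\}\qquad\text{for }|w|\ge\tfrac12.$$
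This map is Lipschitz. For $|w|<1$, the set $T(w)$ lies on the unit circle. For $|w|\ge1$, it is a single nonpositive multiple of $w$. So $w\notin T(w)$ for all $w$, and $\kappa_0>0$ by compactness of $B_2(0)$.

For infinite-dimensional $E$, there is a $\Lambda$-Lipschitz retraction $\varrho$ of the unit ball onto the unit sphere, for some $\Lambda$ [BS]. Extend it by $w/\|w\|$ outside the ball, and put $T(w)=\{-\chi(\|w\|)\varrho(w)\}$. If $\|w\|\ge1$, then $\operatorname{dist}(w,T(w))\ge1$. If $\|w\|\le1$, then
$$2=\|\varrho(w)-\varrho(-\varrho(w))\|\le\Lambda\|w+\varrho(w)\|.$$
So $\kappa_0>0$ in this case too.

*Step 2: rescaling.* Put $\Theta(w,r)=r^\alpha T(w/r)$ for $r>0$, and $\Theta(w,0)=\{0\}$. We claim that $\Theta$ is $\alpha$-Hölder for the Hausdorff distance. Let $r\ge r'\ge0$ and $h=\|w-w'\|+r-r'$.

If $r'\le h$, both sets $\Theta(w,r)$ and $\Theta(w',r')$ lie in the ball of radius $(2h)^\alpha$. Suppose that $r'>h$, so that $r\le2r'$. Either both sets are $\{0\}$, or $\|w\|\le4r'$. In the latter case $\|w/r-w'/r'\|\le5h/r'$, and the Hausdorff distance is at most
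$$r^\alpha-r'^\alpha+5\operatorname{Lip}(T)\,r'^{\,\alpha-1}h\le\big(1+5\operatorname{Lip}(T)\big)h^\alpha.$$
This proves the claim.

*Step 3: the example.* Let $X=Y=E\times\mathbb R$ with the Hilbert norm, and let $\mu=d/(1-\alpha)>1+d$. Fix a unit vector $\omega\in E$ and put $A=I+d\langle\cdot,\omega\rangle\omega$, so that $\|A^{-1}\|\le1$. Define
$$f(\xi,s)=(\|\xi\|^d\xi,\ 0),\qquad\Sigma(z,s)=\Theta\big(A^{-1}(d|s|^{1+d}\omega-z),\ |s|^\mu\big)\times\{s\},\qquad F=\Sigma^{-1}-f.$$
The function $f$ satisfies (3) on $X$, and $(f+F)^{-1}=\Sigma$. By Step 2, $\Sigma$ has compact values and is $\alpha$-Hölder on bounded sets. Hence $F$ has closed graph and (4) holds at $(0,0)$.

For $E=\mathbb C$, the map $F$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [DMM]. For infinite-dimensional $E$, the map $\Sigma$ is single-valued.

Take $y=(0,t)$ and $x_0=(t\omega,t)$. Since $\mu>1+d$, for small $t$ the only solution of (1) is $x=(0,t)$, and $\|x_0-x\|=t$. A direct computation gives
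$$R_{x_0}(\xi,s)=\big(\|\xi\|^d\xi+d\,t^{1+d}\omega-t^dA\xi,\ 0\big).$$

Suppose that $y+(r_1,r_2)\in L_{x_0}(\xi,s)$ with $\|(r_1,r_2)\|\le\frac12\kappa_0t^\mu$. Then
$$(\xi,s)\in\Sigma\big(y+(r_1,r_2)+R_{x_0}(\xi,s)\big).$$
This means that $s=t+r_2$, which is positive for small $t$, and that $\xi':=s^{-\alpha\mu}\xi$ belongs to $T(w)$, where
$$w=(t/s)^d\xi'+s^{-\mu}A^{-1}\Big(d\,(s^{1+d}-t^{1+d})\,\omega-r_1-\|\xi\|^d\xi\Big).$$
Here we used $\mu-\alpha\mu=d$. In particular $\|\xi'\|\le1$.

As $t\to0$, uniformly over all such points, we have
$$s/t\to1,\qquad s^{1+d}-t^{1+d}=o(t^\mu),\qquad\|\xi\|^{1+d}\le s^{p\mu}=o(t^\mu).$$
Therefore $\operatorname{dist}(w,T(w))\le\|w-\xi'\|\le\frac12\kappa_0+o(1)$. For small $t$ this contradicts the definition of $\kappa_0$. So (c) holds with $\kappa=\kappa_0/2$. ∎
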